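\documentclass[12pt, reqno]{amsart}
\usepackage{amssymb, amsthm, amsmath, amsfonts}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem*{rem*}{Remark}
\renewcommand{\proofname}{\bf Proof}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}

\begin{document}

\title[The Gumbel law for the maximal $k$-spacing]{An elementary proof of the Gumbel law for the maximal uniform $k$-spacing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For fixed $k$, the largest sum of $k$ adjacent spacings of a uniform sample is known to have a Gumbel limit. We derive this from the basic properties of the Poisson process, showing by a short induction that the index of the first long $k$-spacing is nearly geometric. No theorem on extremes of dependent sequences or on Poisson approximation is used.
\end{abstract}

\maketitle

\section{Introduction and the main result}

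The gaps left by independent uniform points in an interval, called spacings, are a classical subject surveyed in~\cite{Pyke}. A sum of $k$ adjacent gaps is a $k$-spacing. The almost sure growth of the largest $k$-spacing is described in~\cite{DD}, and its weak limit has been found several times. The closely related problem of covering a circle $k$ times by random arcs is treated in~\cite{Flatto} and~\cite{Holst}, and~\cite[Sec.~2.1]{ABM} attribute the limit law to Holst. It is obtained in~\cite{DK} by the Chen--Stein method. The shortest derivation we know of is that of~\cite{MV}, which reduces the problem to the theorem of~\cite{Watson} on extremes of stationary $m$-dependent sequences.

The last two proofs leave the dependence between overlapping $k$-spacings to a general theorem. The purpose of this note is to deal with it directly. The whole argument takes about as much room as~\cite{MV} need to verify the hypotheses of Watson's theorem and apply it.

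To state the result, let $U_{1:n} \le \dots \le U_{n:n}$ be the order statistics of $n$ independent uniform points in $[0,1]$, and add the endpoints $U_{0:n}:=0$ and $U_{(n+1):n}:=1$. For $n \ge k$, the \textit{maximal $k$-spacing} is
$$M^{(k)}_n:= \max_{0 \le i \le n+1-k} \bigl(U_{(i+k):n} - U_{i:n}\bigr).$$

\begin{theo} \label{thm:main}
Fix an integer $k \ge 1$ and put
$$b_n:=\log n + (k-1)\log\log n - \log (k-1)!.$$
Then $n M^{(k)}_n - b_n \stackrel{d}{\longrightarrow} G$ as $n \to \infty$, where $\P(G \le x)=\exp(-e^{-x})$ for $x \in \R$.
\end{theo}

As in the earlier proofs, we pass to exponential variables. Let $X_1, X_2, \dots$ be independent and standard exponential. Set $S_j:=X_1+\dots+X_j$ for $j \ge 1$ and $S_j:=0$ for $j \le 0$, and define
$$W_m:=\max_{0 \le j \le m} (S_j - S_{j-k}), \qquad m \ge 0.$$
The vectors $(U_{j:n})_{0 \le j \le n+1}$ and $(S_j/S_{n+1})_{0 \le j \le n+1}$ have the same law, see~\cite[Sec.~4.1]{Pyke}. The terms of $W_{n+1}$ with $j<k$ do not exceed the term with $j=k$, so
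\begin{equation} \label{eq:rep}
M_n^{(k)} \stackrel{d}{=} W_{n+1}/S_{n+1}.
\end{equation}
We also use the textbook fact that for each $i \ge 0$, the points $S_{i+j}-S_i$, $j \ge 1$, form a unit rate Poisson process independent of $X_1, \dots, X_i$. Thus their number in $(0,y]$ is Poisson with mean $y$, and given this number, they are placed there like independent uniform points.

When $k=1$, independence gives $\P(W_i \le y)=(1-e^{-y})^i$. For general $k$, read the $k$-spacings from left to right and suppose that $S_{i+k}-S_i$, with $i \ge 1$, is the \textit{first} one longer than $y$. Since the preceding one is not, the window $(S_i, S_i+y]$ contains \textit{exactly} $k-1$ points. The probability of this count is an explicit Poisson weight, and given the count, the points are uniform on an interval of the fixed length $y$. This is why we can do without the gamma tail asymptotics, the beta--gamma decomposition and the truncation of the overshoot used in~\cite{MV}. Watson's theorem is replaced by a one-step recursion.

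The general devices involved are not new. Comparing a hitting time with a geometric variable through such a recursion is familiar from the study of return times, see~\cite{HSV}, and first passage arguments for a window sliding along a Poisson process go back at least to~\cite{Janson}. Uniformity of the points inside a long $k$-spacing is also what rules out long neighbours in~\cite{MV}, and our final passage from $W_{n+1}$ to $M_n^{(k)}$ is the same as theirs. Our contribution is the short proof obtained by combining the recursion with the exact count.

\section{Proofs}

We first show that the formula for $k=1$ remains approximately true for every $k$.

\begin{prop} \label{prop:geom}
Let $k \ge 1$ be an integer, let $y>0$, and put $p:=e^{-y}y^{k-1}/(k-1)!$. Then for every integer $i \ge 0$,
$$\bigl|\P(W_{i+k-1} \le y) - (1-p)^i\bigr| \le k^2/y.$$
\end{prop}

\begin{proof}
Write $q_i:=\P(W_{i+k-1} \le y)$. Fix $i \ge 0$ and consider the events
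$$A:=\{W_{i+k-1} \le y\}, \qquad B:=\{S_{i+k-1} \le S_i+y < S_{i+k}\}.$$
The event $B$ says that the window $(S_i,S_i+y]$ contains exactly $k-1$ points. It has probability $p$ and is independent of $X_1, \dots, X_i$. On $A$ we have $S_{i+k-1} \le S_{i-1}+y \le S_i+y$, and therefore
\begin{equation} \label{eq:step}
q_i - q_{i+1} = \P\bigl(A \cap \{S_{i+k}-S_i>y\}\bigr) = \P(A \cap B) = p\,\P(A \mid B).
\end{equation}

We claim that the conditioning has little effect:
\begin{equation} \label{eq:claim}
\bigl|\P(A \mid B) - q_i\bigr| \le k^2/y.
\end{equation}
Indeed, put
$$A':=\{W_i \le y\}, \qquad C:=\{S_{i+k-1}-S_{i-k+1}>y\}.$$
Outside $C$ we have $S_j-S_{j-k} \le y$ for all $i<j<i+k$, so $A' \setminus C \subset A \subset A'$. As $A'$ is independent of $B$, this gives
$$0 \le \P(A')-q_i \le \P(C), \qquad 0 \le \P(A')-\P(A \mid B) \le \P(C \mid B).$$
It suffices to bound both right-hand sides by $k^2/y$. For $k=1$ the event $C$ is empty, so let $k \ge 2$. Markov's inequality yields $\P(C) \le (2k-2)/y \le k^2/y$. On $B \cap C$, the point $S_{i+k-1}$ of the window lies within distance $Z:=S_i-S_{i-k+1}$ of its right end. Given $B$, the positions of the $k-1$ points relative to the window are uniform and independent of $Z$, so by the union bound
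$$\P(C \mid B) \le (k-1)\,\E Z/y \le (k-1)^2/y.$$
This proves~\eqref{eq:claim}.

By~\eqref{eq:step} and~\eqref{eq:claim}, the errors $d_i:=|q_i-(1-p)^i|$ satisfy
$$d_{i+1} \le (1-p)\,d_i + p\,k^2/y.$$
Since $d_0=\P(S_{k-1}>y) \le (k-1)/y$, induction gives $d_i \le k^2/y$ for all $i$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Fix $x \in \R$. For large $n$, apply Proposition~\ref{prop:geom} with $y=b_n+x$ and $i=n+2-k$. As $n \to \infty$,
$$k^2/y \to 0, \qquad np = e^{-x}\,(y/\log n)^{k-1} \to e^{-x},$$
and hence
$$\P(W_{n+1}-b_n \le x) = (1-p)^{n+2-k} + o(1) \to \exp(-e^{-x}).$$
In particular, $W_{n+1}=O_{\P}(\log n)$. Chebyshev's inequality gives $n/S_{n+1}=1+O_{\P}(n^{-1/2})$, so by~\eqref{eq:rep},
\[
nM_n^{(k)} - b_n \stackrel{d}{=} \frac{n\,W_{n+1}}{S_{n+1}} - b_n = W_{n+1} - b_n + O_{\P}\Bigl(\frac{\log n}{\sqrt n}\Bigr) \stackrel{d}{\longrightarrow} G. \qedhere
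\]
\end{proof}

\begin{rem*} \upshape
The same proof allows $k$ to depend on $n$, provided that $k^2 \log\log n = o(\log n)$. In that case $k \le \log n$ for large $n$, so $0 \le b_n - \log n \le k \log\log n$ and $y/\log n = 1+O(k \log\log n/\log n)$. It follows that $y \sim \log n$, $(y/\log n)^{k-1} \to 1$, $k^2/y \to 0$ and $k/n \to 0$, and the proof uses nothing else about $k$.
\end{rem*}

\end{document}
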